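# A Sharp Threshold for Robust Tests of the Equality of Two Log-Normal Means under Separated Multiplicative Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded influence function protects the level of a test against $o(\sqrt n)$ outliers among $n$ observations. We ask when two log-normal means can be compared in the presence of many more. With probability at most $\varepsilon_n$, an observation is multiplied by an independent factor that moves its logarithm by at least $\Delta_n$ standard deviations. Both bounds are known, $\lim\varepsilon_n<1/2$ and $n\varepsilon_n^2\to\infty$. The sample sizes are comparable, and the log-scale variances lie in a known compact range. Among tests whose level also withstands arbitrary perturbations of size $o(n^{-1/2})$, we find the exact local asymptotic maximin power. It is governed by the limit $t$ of $\Delta_n-\frac2\pi\sqrt{\log(n\varepsilon_n^2)}$. For $t\le0$ it equals the level. For $t>0$ it is the power available from normal samples truncated at $t$ standard deviations, and Wald-type tests approach it. For $t=\infty$ it matches an oracle who deletes the outliers. For a fixed outlier proportion and gaps of order $\sqrt{\log n}$, we also obtain the exact exponent of the separation rate.

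## 1 Introduction

Positive measurements in medicine, economics and environmental science are routinely modeled as log-normal, and two groups are often compared through their means. Many gross errors in such data are multiplicative, as with a wrong unit, a misplaced decimal point or an unrecorded dilution. On the logarithmic scale they shift an observation and leave its noise unchanged.

For clean data, tests of the equality of two log-normal means were given by Zhou et al. (1997), Krishnamoorthy and Mathew (2003) and Gupta and Li (2006). Basu et al. (2018) built Wald-type tests on the density power divergence of Basu et al. (1998) and showed that their influence functions are bounded. Their simulations use multiplicative outliers: 5% of one sample comes from a log-normal law with the same $\sigma$ and a distant $\mu$. Neither their theory nor that of shrinking neighborhoods (Rieder 1994) covers a fixed percentage of outliers. In fact their estimating function has a nonzero limit at infinity, so a fixed percentage biases it however remote the outliers are.

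Shift contamination of a normal sample is the two-groups model of Efron (2004). Minimax rates are known for smoothly distributed shifts (Cai and Jin 2010), one-sided shifts (Carpentier et al. 2021) and arbitrary shifts (Kotekal and Gao 2024). See also Diakonikolas et al. (2025, 2026) and Wang et al. (2026). With a proportion $n^{-1/2}\ll\varepsilon\le1/4$ of arbitrary shifts, the best error for the location has order $\varepsilon/\sqrt{\log(n\varepsilon^2)}$, so root-$n$ inference is impossible. In this paper we determine how large the shifts must be for robust root-$n$ inference to become possible again.

Let $X_{j1},\dots,X_{jn_j}$, $j=1,2$, be independent random samples, with $n=n_1+n_2$ and $n_j/n\to w_j\in(0,1)$. The model for sample $j$ is
$$\log X=\mu_j+\sigma_j(Z+\Gamma_j),\qquad P(\Gamma_j\ne0)\le\varepsilon_n,\qquad P(0<|\Gamma_j|<\Delta_n)=0. \tag{1}$$
Here $Z$ is standard normal, with density $\varphi$. The shift $\Gamma_j$ is independent of $Z$, and its law is otherwise arbitrary. We assume throughout that $\sigma_j\in[1/B,B]$, that $\varepsilon_n\to\varepsilon<1/2$, and that $n\varepsilon_n^2\to\infty$. The bounds $B>1$, $\varepsilon_n$ and $\Delta_n$ are known. The hypotheses concern the uncontaminated means:
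$$H_0:D=0\quad\text{against}\quad H_1:D\ne0,\qquad D=\mu_1+\tfrac12\sigma_1^2-\mu_2-\tfrac12\sigma_2^2 .$$

An *admissible sequence* specifies, for each $n$, two laws of the form (1) and two sampling laws within $o(n^{-1/2})$ of them in total variation. It is *pure* if the sampling laws are exactly (1). Tests $\phi_n$ have *robust level* $\alpha$ if $\limsup E\phi_n\le\alpha$ along every admissible sequence with $D=0$. This requirement retains the protection that a bounded influence function gives.

Our main result, Theorem 3, is that the local power of such tests undergoes a transition at
$$\Delta_n=\frac2\pi k_n+O(1),\qquad k_n=\sqrt{\log(n\varepsilon_n^2)},$$
and it gives the maximin power throughout the transition. At this distance the outliers cannot be trimmed away. For fixed $\varepsilon>0$, as many as $n^{1-2/\pi^2+o(1)}\approx n^{0.8}$ of them may fall within one standard deviation of $\mu_j$. Their effect is instead canceled by a small correction to the score function.

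Some ingredients are classical. Compactly supported scores, for contamination confined to the tails, go back to Collins (1976). Our correction is a multiplier in the sense of Beurling and Malliavin (1962), obtained by discretizing a logarithmic potential as in Koosis (1992). The duality argument of Section 5 follows the approach of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Section 2 constructs the estimator and Section 3 the Wald-type tests. Section 4 proves their optimality. Section 5 treats gaps below the threshold, both with and without the robustness requirement. Section 6 concludes.

## 2 The corrected score estimator: asymptotic properties

Write $\mathcal Ff(\omega)=\int e^{i\omega x}f(x)\,dx$, and let $\|\cdot\|$ be the total variation or $L^1$ norm. The letters $c,C$ denote positive constants. We use three standard facts (Koosis 1988).

- **(A)** An entire function of exponential type at most $b$ that is square integrable on $\mathbb R$ is the transform of a function vanishing outside $[-b,b]$.
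- **(B)** A function $f\in L^2$ vanishes on $(-\infty,b)$ if and only if $e^{-ib\omega}\mathcal Ff(\omega)$ belongs to the Hardy space $H^2$ of the upper half-plane.
- **(C)** An entire function of type at most $b$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{b|\Im z|}$.

For $k>0$ let $\Omega_k(x)=\frac12\min(x^2,k^2)$. For $\Im z>0$ define, with the principal logarithm,
$$L(z)=\log\frac{z+k}{z-k},\qquad H_k(z)=-\frac i\pi\Big\{\frac{z^2-k^2}{2}L(z)+kz\Big\}-\frac{k^2}2 .$$
The function $H_k$ is continuous up to the real line, and $H_k(0)=0$. Moreover $H_k'(z)=-izL(z)/\pi$, and $H_k(z)+2ikz/\pi$ is bounded. This last property is the source of the constant $2/\pi$.

On the real line, $\Im L$ equals $-\pi$ inside $(-k,k)$ and $0$ outside. Hence $\Re H_k(x)=-\Omega_k(x)$ and $H_k(-x)=\overline{H_k(x)}$. For $y>0$,
$$H_k(iy)=\frac2\pi\int_0^yu\arctan\frac ku\,du=\frac1\pi\Big\{(y^2+k^2)\arctan\frac ky+ky\Big\}-\frac{k^2}2 . \tag{2}$$
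In particular $0\le H_k(iy)\le\min(y^2/2,\,2ky/\pi)$.

**Lemma 1.** *For every $k>0$ there is an even entire function $F_k$, nonnegative on both axes, with the following properties. The constants are absolute.*

1. $|F_k(z)|\le e^{H_k(i|z|)}$. *In particular, $F_k$ has type at most $2k/\pi$.*
2. $|F_k(re^{iu})|\le C(1+r)^6e^{-\Omega_k(r)}$ *for $r\ge0$ and $|u|\le\frac\pi4(1+r)^{-3}$.*
3. $F_k(iy)\ge c(1+y)^{-4}e^{H_k(iy)}$ *for $y\ge0$.*
4. $F_k(z)\to e^{-z^2/2}$ *locally uniformly as $k\to\infty$.*

*Proof.* Put $\Lambda(x)=(2\pi^2)^{-1}\int_0^xu\,\Re L(u)\,du$. Then $\Lambda(x)/k^2$ is a strictly increasing function of $x/k$, of cubic order at zero and linear order at infinity. Thus $\Lambda(x)\le C\min(x^3/k,x^2)$. Define $x_m$ by $\Lambda(x_m)=m$, and set
$$F_k(z)=\prod_{m\ge1}(1-z^2/x_m^2)^2 .$$

Since $L\in H^2$ and $\Re L$ is odd on $\mathbb R$, the Schwarz formula gives
$$L(z)=\frac2{\pi i}\int_0^\infty\frac{x\,\Re L(x)}{x^2-z^2}\,dx .$$
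Therefore $H_k(z)=2\int_0^\infty\log(1-z^2/x^2)\,d\Lambda(x)$, because both sides have the same derivative and vanish as $z=iy\to0$. Write $\lambda_z(x)=\log|1-z^2/x^2|$. Integration by parts yields, for $\Im z>0$,
$$\log|F_k(z)|-\Re H_k(z)=2\int_0^\infty\big(\Lambda-\lfloor\Lambda\rfloor\big)\,d\lambda_z . \tag{3}$$

For $z=iy$ the function $\lambda_z$ is decreasing, so
$$0\le H_k(iy)-\log F_k(iy)\le4\int_0^\infty\frac{y^2\min(\Lambda(x),1)}{x(x^2+y^2)}\,dx. \tag{4}$$
Since $|F_k(z)|\le F_k(i|z|)$, property 1 follows. Splitting the integral at $x=1$ bounds the right side of (4) by $C+2\log(1+y^2)$, which proves property 3. The right side is also at most $4y^2\int_0^\infty\min(C/k,x^{-3})\,dx\to0$. Hence $F_k(iy)\to e^{y^2/2}$, and Vitali's theorem gives property 4.

For property 2, let $\vartheta=\frac\pi4(1+r)^{-3}$ and $z=re^{i\vartheta}$. Every factor of $|F_k(re^{iu})|$ increases with $|u|\le\vartheta$, so it suffices to bound $F_k(z)$. The function $\lambda_z$ decreases to $\log\sin2\vartheta$ and then increases to $0$. By (3),
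$$|F_k(z)|\le e^{\Re H_k(z)}/\sin^22\vartheta\le(1+r)^6e^{\Re H_k(z)}.$$
Finally, $|L(re^{iu})|\le\pi+\log\cot(u/2)\le Cu^{-1/3}$ for $0<u\le\vartheta$. Integrating $H_k'$ along the arc gives $|H_k(z)-H_k(r)|\le Cr^2\vartheta^{2/3}\le C$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For real $\psi\in C_c^\infty$, define the real function $T_k\psi$ by
$$\mathcal F(T_k\psi)(\omega)=F_k(\omega)\,e^{\omega^2/2}\,\chi(\omega^2-k^2)\,\mathcal F\psi(\omega).$$

**Lemma 2.** *Let $\psi$ be supported in $[-b,b]$. As $k\to\infty$, $T_k\psi\to\psi$ in the Schwartz space, and*
$$\sup_{|x|\ge b+2k/\pi}|(T_k\psi)*\varphi(x)|=o(e^{-k^2/2}).$$

*Proof.* Let $1\le\omega^2\le k^2+1$. By property 2, $|F_k(z)e^{z^2/2}|\le C(1+|\omega|)^6$ on the disc of radius $c(1+|\omega|)^{-2}$ about $\omega$. For $|z|\le2$ this function is bounded, by property 1. Cauchy's estimates show that each derivative of the multiplier defining $T_k$ has a polynomial bound, uniformly in $k$. By property 4, the multiplier tends to $1$ locally uniformly with all its derivatives. This proves the first claim.

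Let $g$ have transform $F_k\,\mathcal F\psi$. By (A), $g$ vanishes for $|x|\ge b+2k/\pi$. The transforms of $g$ and $(T_k\psi)*\varphi$ agree on $[-k,k]$, so
$$\sup|(T_k\psi)*\varphi-g|\le Ce^{-k^2/2}\int_{|\omega|\ge k}(1+|\omega|)^6|\mathcal F\psi(\omega)|\,d\omega=o(e^{-k^2/2}).\qquad∎$$

In the rest of this section we consider one sample and omit $j$ from its parameters. As a pilot estimator, let $\tilde\mu$ and $\tilde\sigma^2$ be the mean and variance of the log-observations lying within $\ell_n$ of their median.

**Lemma 3.** *Suppose that $\ell_n\to\infty$, $\ell_n=O(\sqrt{\log n})$ and $\ell_n\le\Delta_n/(2B)$. Along every admissible sequence,*
$$|\tilde\mu-\mu|+|\tilde\sigma-\sigma|=O_P(\ell_n^2n^{-1/2}+e^{-c\ell_n^2}).$$

*Proof.* The empirical distribution function is uniformly within $O_P(n^{-1/2})$ of that of (1). Since $\varepsilon<1/2$, the median is within a constant of $\mu$ with probability tending to one. In standard units the window then contains $\{|x|\le\ell_n/B-C\}$ and is contained in $\{|x|\le B\ell_n+C\}$. Nonzero shifts have size at least $2B\ell_n$.

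By integration by parts and normal tail bounds, the empirical integral of $x^m$ over the window equals $P(\Gamma=0)EZ^m$ up to the stated error, for $m=0,1,2$. Taking ratios proves the claim. ∎

Let $\mathbf s(x)=(x,x^2-1)^T$. Choose smooth functions $\boldsymbol\psi=(\psi_1,\psi_2)^T$ and $\psi_0$, supported in $[-b,b]$, such that $\int\boldsymbol\psi\varphi=\mathbf 0$, $\int\psi_0\varphi=1$, and $\mathbf J=\int\boldsymbol\psi\mathbf s^T\varphi$ is invertible. Put $\mathbf K=\int\boldsymbol\psi\boldsymbol\psi^T\varphi$ and $\boldsymbol\Sigma=\mathbf J^{-1}\mathbf K\mathbf J^{-T}$. With $k=k_n$, the *corrected score* is
$$\boldsymbol\psi_n=T_k\boldsymbol\psi-\frac{\int(T_k\boldsymbol\psi)\varphi}{\int(T_k\psi_0)\varphi}\,T_k\psi_0 .$$
The estimator $(\hat\mu,\hat\sigma)$ is a root of
$$\sum_l\boldsymbol\psi_n\Big(\frac{\log X_{jl}-\hat\mu}{\hat\sigma}\Big)=\mathbf 0$$
nearest to the pilot with $\ell_n=\sqrt{k_n}$. If there is no root we use the pilot. Let $\hat p$ be the sample average of $\psi_0((\log X_{jl}-\hat\mu)/\hat\sigma)$.

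**Theorem 1.** *Suppose that $\Delta_n\ge b+2k_n/\pi$ for large $n$. Along every admissible sequence with $P(\Gamma=0)\to p$, we have $\hat p\to p$ in probability and*
$$\frac{\sqrt{n_j}}\sigma(\hat\mu-\mu,\ \hat\sigma-\sigma)^T\xrightarrow{\mathcal L}\mathcal N(\mathbf 0,\boldsymbol\Sigma/p).$$

*Proof.* Let $\boldsymbol\Psi_n(u,v)$ be the sample average of $\boldsymbol\psi_n((x-u)/(1+v))$ over the values $x=(\log X_{jl}-\mu)/\sigma$. By Lemma 2, $\boldsymbol\psi_n\to\boldsymbol\psi$ in the Schwartz space. The summands and their first two derivatives in $(u,v)$ are therefore uniformly bounded near $(0,0)$.

The mean of $\boldsymbol\Psi_n(0,0)$ has three parts. Unshifted observations contribute $\int\boldsymbol\psi_n\varphi=\mathbf 0$. Shifted observations contribute $o(\varepsilon_ne^{-k_n^2/2})=o(n^{-1/2})$, by Lemma 2. The total variation perturbation contributes $o(n^{-1/2})$.

Since $\boldsymbol\psi$ has compact support and $\Delta_n\to\infty$, the covariance of a summand tends to $p\mathbf K$. Hence $\sqrt{n_j}\,\boldsymbol\Psi_n(0,0)\to\mathcal N(\mathbf 0,p\mathbf K)$ in law. Similarly, the Jacobian at $(0,0)$ tends in probability to $-p\int\boldsymbol\psi'(x)(1,x)\varphi(x)\,dx=-p\mathbf J$.

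The second derivatives are bounded, so the inverse function theorem gives a fixed ball that contains exactly one root with probability tending to one. This root equals $(p\mathbf J)^{-1}\boldsymbol\Psi_n(0,0)+o_P(n^{-1/2})$. It is the root selected, because the pilot is consistent. The same bounds, applied to $\psi_0$, give $\hat p\to p$. ∎

## 3 Wald-type test statistics based on corrected score estimators

**Definition.** Let $\hat D$ be the plug-in estimator of $D$, and let $\hat{\mathbf c}_j=(\hat\sigma_j,\hat\sigma_j^2)^T$. The Wald-type statistic is
$$W_{n_1,n_2}=\hat D^2\Big/\sum_{j=1}^2\frac{\hat{\mathbf c}_j^T\boldsymbol\Sigma\hat{\mathbf c}_j}{n_j\hat p_j},$$
and $H_0$ is rejected when $W_{n_1,n_2}>\chi^2_{1,\alpha}$.

Fix $h\ge0$, $\sigma_j^*\in[1/B,B]$ and $p_j\in[1-\varepsilon,1]$. Let $\mathcal A$ be the class of admissible sequences for which
$$\sqrt n\,|D|\to h,\qquad\sigma_j\to\sigma_j^*,\qquad P(\Gamma_j=0)\to p_j .$$
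Write $\mathbf c_j=(\sigma_j^*,\sigma_j^{*2})^T$ and $\Pi_\alpha(x)=P\{\chi_1^2(x)>\chi^2_{1,\alpha}\}$, where $x$ is the noncentrality parameter.

**Theorem 2.** *Suppose that $\Delta_n\ge b+2k_n/\pi$ for large $n$. Along every sequence in $\mathcal A$,*
$$W_{n_1,n_2}\xrightarrow{\mathcal L}\chi_1^2(h^2/V),\qquad V=\sum_{j=1}^2\frac{\mathbf c_j^T\boldsymbol\Sigma\mathbf c_j}{w_jp_j}.$$
*The test has robust level $\alpha$.*

*Proof.* Theorem 1, independence and the delta method give $\sqrt n(\hat D-D)\to\mathcal N(0,V)$ in law. The denominator of $W_{n_1,n_2}$, multiplied by $n$, tends to $V$ in probability. For the level, pass to subsequences along which $\sigma_j$ and $P(\Gamma_j=0)$ converge, and take $h=0$. ∎

## 4 Optimality of the Wald-type test statistics among robust tests

For $0<t\le\infty$ put $\bar{\mathbf s}_t=E\{\mathbf s(Z)\mid|Z|<t\}$ and
$$\mathbf I_t=\int_{-t}^t(\mathbf s-\bar{\mathbf s}_t)(\mathbf s-\bar{\mathbf s}_t)^T\varphi,\qquad V_t=\sum_{j=1}^2\frac{\mathbf c_j^T\mathbf I_t^{-1}\mathbf c_j}{w_jp_j}.$$
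Thus $\mathbf I_t$ is the location-scale information of the normal law truncated to $(-t,t)$, multiplied by the probability of that interval. For $t\le0$ put $V_t=\infty$.

**Theorem 3.** *Under the assumptions of Section 1, suppose that $\Delta_n-2k_n/\pi\to t\in[-\infty,\infty]$. Let $0<\alpha<1$, $h>0$ and $\sigma_j^*\in(1/B,B)$. Then*
$$\sup_{(\phi_n)}\ \inf_{\mathcal A}\ \liminf_nE\phi_n=\sup_{(\phi_n)}\ \inf_{\mathcal A}\ \limsup_nE\phi_n=\Pi_\alpha(h^2/V_t),$$
*where the suprema run over all tests of robust level $\alpha$. For $t>0$, Wald-type tests come arbitrarily close to this value.*

The proof rests on a converse to Lemma 2: shifts can imitate any smooth perturbation that lies $2k/\pi$ closer to the center than they do.

**Lemma 4.** *Let $f\in C_c^\infty$ be real and vanish on $[-b,b]$, where $b>0$. There are real $\nu_k\in L^1$, vanishing for $|x|<b+2k/\pi$, such that $\int\nu_k=\int f$ and, as $k\to\infty$,*
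$$\|\nu_k\|=o(e^{k^2/2}),\qquad\|\nu_k*\varphi-f\|\to0 .$$

*Proof.* By linearity and reflection we may assume that $f$ is supported in $[b,\infty)$. Define $\mathcal F\nu_k=e^{-H_k}\mathcal Ff$. The symmetry of $H_k$ makes $\nu_k$ real. Since $H_k(z)+2ikz/\pi$ is bounded, (B) gives the claim about the support.

The functions $e^{-k^2/2}\nu_k$ and $\nu_k*\varphi-f$ are obtained from $f$ by the multipliers
$$e^{-H_k-k^2/2}\qquad\text{and}\qquad e^{-H_k-\omega^2/2}-1 .$$
We apply the inequality $\|u\|\le C(\|\mathcal Fu\|_2+\|(\mathcal Fu)'\|_2)$ to both.

On $|\omega|\le k/2$, the function $H_k'+\omega$ is purely imaginary, with modulus at most $C\omega^2/k$. There both multipliers and their derivatives are $O((1+|\omega|)^3/k)$. On $|\omega|>k/2$, both multipliers are bounded by $2$, and their derivatives by $|\omega|(2+|\Re L|)$. Since $\int(\Re L)^2=Ck$ and $\mathcal Ff$ is a Schwartz function, this region also contributes $o(1)$.

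Hence both $L^1$ norms tend to zero. Finally, $H_k(0)=0$ gives $\int\nu_k=\int f$. ∎

*Proof of Theorem 3.* **Attainment.** For $t\le0$ use the constant test. For $t>0$, let centered functions $\boldsymbol\psi\in C_c^\infty((-t,t))$ tend to $(\mathbf s-\bar{\mathbf s}_t)1_{(-t,t)}$ in $L^2(\varphi)$. Then $\mathbf J$ and $\mathbf K$ tend to $\mathbf I_t$, and Theorem 2 applies.

**Least favorable laws.** We work with one sample in standard units and omit $j$. Take $\boldsymbol\theta=(a_1,a_2)^T$ and $f\in C_c^\infty(\{|x|>\max(t,0)\})$, with $f=0$ if $t=\infty$. Put
$$\gamma=-\int f,\qquad v=\boldsymbol\theta^T\mathbf s+\gamma+f/\varphi,$$
so that $\int v\varphi=0$. Let $\lambda_n=\nu_{k_n}/\sqrt n$. Since $e^{k_n^2/2}=\sqrt n\,\varepsilon_n$, Lemma 4 gives $\|\lambda_n\|=o(\varepsilon_n)$. Set
$$q_n=\min(1-p,\ \varepsilon_n-2\|\lambda_n\|),\qquad p_n=\frac{1-q_n}{1+\|\lambda_n\|}\to p .$$
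Let $U_n$ be uniform on $[A_n,2A_n]$, where $A_n=2\Delta_n+n$. For $\iota\in\{-1,0,1\}$ define
$$M_\iota=p_n\Big\{\Big(1+\frac{\iota\gamma}{\sqrt n}\Big)\delta_{\iota a_1/\sqrt n}+|\lambda_n|+\iota\lambda_n\Big\}+q_nU_n,\qquad R_\iota=M_\iota*\mathcal N\Big(0,\Big(1+\frac{\iota a_2}{\sqrt n}\Big)^2\Big).$$

For large $n$, $M_\iota$ is a probability measure with mass at most $\varepsilon_n$ outside its atom. If $f\ne0$, Lemma 4 applies with some $b>t$, and the changes in location and scale alter the gap by only $O(k_n/\sqrt n)$. Thus each $R_\iota$ has the form (1).

The change of variance affects the shifted components by $O((\|\lambda_n\|+A_n^{-1})/\sqrt n)$ in total variation. Expanding the unshifted component and using Lemma 4, we obtain
$$\big\|R_\iota-R_0-\iota p_nv\varphi/\sqrt n\big\|=o(n^{-1/2}).$$
Choose $v_n\to v$ in $L^2(\varphi)$ with $\int v_n\varphi=0$ and $|v_n|\le n^{1/4}$. Then $P_\iota=R_0+\iota p_nv_n\varphi/\sqrt n$ is an admissible sampling law for the parameters of $R_\iota$.

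Let $r_0$ be the density of $R_0$. The ratio $\pi_n=p_n\varphi/r_0$ lies in $[0,1]$ and tends to $1$ pointwise, and
$$dP_\iota/dP_0=1+\iota v_n\pi_n/\sqrt n .$$
Under $P_0$, the variable $v_n\pi_n$ is centered and bounded by $n^{1/4}$. Its variance is $p_n\int v_n^2\pi_n\varphi\to p\int v^2\varphi$.

**The power bound.** Make this construction in both samples, with the same $\iota$, and apply the maps $x\mapsto\sigma_j^*x-\sigma_j^{*2}/2$. Then $\iota=0$ gives a null sequence. If $\mathbf c_1^T\boldsymbol\theta_1-\mathbf c_2^T\boldsymbol\theta_2=h$, every choice of signs $\iota=\iota_n=\pm1$ gives a member of $\mathcal A$.

Put $\mathcal I=\sum_jw_jp_j\int v_j^2\varphi$. Under the null sequence, Taylor expansion shows that the log likelihood ratios equal $\pm S_n-\mathcal I/2+o_P(1)$, where $S_n\to\mathcal N(0,\mathcal I)$ in law. The likelihood ratio of the equal mixture of the two alternatives therefore converges in law to $e^{-\mathcal I/2}\cosh(\sqrt{\mathcal I}Z)$. This limit has mean one, so the ratios are uniformly integrable. By the Neyman–Pearson lemma, the average of the two powers is at most $\Pi_\alpha(\mathcal I)+o(1)$. For each $n$, take the sign with the smaller power.

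It remains to make $\mathcal I$ small. For $t>0$ take
$$\boldsymbol\theta_j=(-1)^{j+1}\frac{h\,\mathbf I_t^{-1}\mathbf c_j}{w_jp_jV_t},$$
and let $f_j/\varphi$ tend to $-\boldsymbol\theta_j^T(\mathbf s-\bar{\mathbf s}_t)1_{\{|x|>t\}}$ in $L^2(\varphi)$. Then $\gamma_j\to-\boldsymbol\theta_j^T\bar{\mathbf s}_t$ and $v_j\to\boldsymbol\theta_j^T(\mathbf s-\bar{\mathbf s}_t)1_{(-t,t)}$. Hence $\mathcal I\to h^2/V_t$.

For $t\le0$, take $\boldsymbol\theta_1=(h/\sigma_1^*,0)^T$ and $\boldsymbol\theta_2=\mathbf 0$, and let $f_j/\varphi\to-\boldsymbol\theta_j^T\mathbf s$ in $L^2(\varphi)$. Then $\mathcal I\to0$. ∎

**Remark 1.** We have $V_\infty=\sum_j(\sigma_j^{*2}+\sigma_j^{*4}/2)/(w_jp_j)$. This is the asymptotic variance in the classical Wald test computed from the unshifted observations alone.

## 5 Separation rates below the threshold

In this section $\varepsilon_n=\varepsilon\in(0,1/2)$ is fixed and $\Delta_n=\kappa\sqrt{\log n}$, with $\kappa>0$. We treat two problems together. The *robust problem* uses all admissible sequences. The *pure problem* uses only pure sequences, so it allows tests with no protection against other perturbations.

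Let $S=\{x\in\mathbb R:|x|\ge\kappa\}$. Put $A=\mathbb R$ in the robust problem and $A=S\cup\{0\}$ in the pure problem. For $N>0$, let $\mathcal H_N$ be the class of entire functions $G$ such that
$$|G(z)|\le e^{N\operatorname{dist}(z,A)^2/2}\ \text{ on }\mathbb C,\qquad|G|\le e^{-N/2}\ \text{ on }S .$$
Define
$$\rho=\tfrac12+\sup\{N^{-1}\log|G(0)|:N>0,\ G\in\mathcal H_N\}\in[0,\tfrac12],$$
and denote its two values by $\rho_{\rm rob}(\kappa)$ and $\rho_{\rm pure}(\kappa)$.

**Lemma 5.** *Let $k>0$, $d(z)=\operatorname{dist}(z,kA)$ and $0<\theta<1$. If $g$ is entire and $|g|\le e^{\theta d^2/2}$, then $\psi(x)=Eg(x+iZ)$ satisfies $\psi*\varphi=g$ and*
$$|\psi(x)|\le(1-\theta)^{-1/2}\exp\Big\{\frac{\theta\,d(x)^2}{2(1+\theta)}\Big\}.$$

*Proof.* We have $d(x+iy)^2=d(x)^2+y^2$, and $d$ is bounded on $\mathbb R$. The identity $\psi*\varphi=g$ is the mean value property of $g$. By Cauchy's theorem, for every real $u$,
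$$\psi(x)=\frac1{i\sqrt{2\pi}}\int_{\Re z=u}g(z)e^{(z-x)^2/2}\,dz .$$
The modulus is at most $(1-\theta)^{-1/2}e^{\{\theta d(u)^2+(u-x)^2\}/2}$. Choose $u$ at distance $\theta d(x)/(1+\theta)$ from $x$, toward a nearest point of $kA$. ∎

**Theorem 4.** *In each of the two problems the separation rate is $n^{-\rho+o(1)}$, in the following sense.*

1. *For $0<r<\rho$ there are tests whose rejection probability tends to $0$ along every sequence with $D=0$, and to $1$ along every sequence with $|D|\ge n^{-r}$.*
2. *There is a pure sequence with $D=n^{-\rho}(\log n)^{-3/2}$ along which every test of asymptotic level $\alpha$ for the problem has power at most $\alpha+o(1)$.*

*Proof.* Put $k=\sqrt{\log n}$ and $d(z)=\operatorname{dist}(z,kA)$.

**Part 1.** Choose $G\in\mathcal H_N$ and $\theta\in(0,1)$ such that $r'=\theta^2/2+N^{-1}\log|G(0)|>r$. Let $m=\lfloor\theta k^2/N\rfloor$ and $M=|G(0)|^{-m}$, so that $Mn^{-\theta^2/2}\le n^{-r'}$. Put
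$$g_0(z)=\{G(z/k)/G(0)\}^me^{-z^2/(2k^2)} .$$
Let $g$ be $g_0$ times the Taylor polynomial of $1/g_0$ at zero, of a large fixed degree $\ell$. Both $g_0$ and $1/g_0$ are bounded on $|z|\le1/k$. The polynomial therefore has coefficients $O(k^C)$, and $g(x)=1+O(k^C|x|^{\ell+1})$ for $|x|\le1/(2k)$.

Let $\theta'=(1+\theta)/2$. For $l=0,1,2$ and large $n$,
$$|z^lg(z)|\le k^CMe^{\theta'd(z)^2/2}\ \text{ on }\mathbb C,\qquad|x^lg(x)|\le k^Cn^{-r'}\ \text{ for real }|x|\ge\Delta_n-1 . \tag{5}$$
The second bound uses $|G(x/k)|\le e^{-\theta N/2}$, which holds there by continuity. Lemma 5 provides functions $\psi^{(l)}$ with $\psi^{(l)}*\varphi=x^lg$.

Apply Lemma 3 to half of a sample, with $\ell_n=\Delta_n/(2B)$. For some $c_1>0$, its errors are at most $n^{-c_1}$ with probability tending to one. Standardize the other half by $\tilde\mu$ and $\tilde\sigma-n^{-c_1}$. Conditionally on the first half, model (1) becomes the law of
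$$Z+Y+\sqrt{1+v}\,\Gamma,\qquad Y\sim\mathcal N(u,v),\quad v\ge0,\quad|u|+v\le Cn^{-c_1},$$
with independent summands.

The probability that $|Y|>n^{-c_1/4}$ is smaller than every power of $1/n$, while $x^lg$ is bounded on $\mathbb R$ by a power of $n$. For $\ell$ large, (5) therefore shows that $\psi^{(l)}$ has mean
$$P(\Gamma=0)\,EY^l+O(k^Cn^{-r'}).$$
Its second moment is $O(k^CM^2)$, because $\sqrt{1+v}\,\Gamma\in kA$ and $\theta'/(1+\theta')<1/2$. In the robust problem $|\psi^{(l)}|\le k^CM$, so the perturbation changes the mean by $o(k^CMn^{-1/2})$.

Ratios of the real parts of the three sample averages thus estimate $u$ and $u^2+v$ with error $O_P(k^Cn^{-r'})$. Doing this in both samples estimates $D$ with the same accuracy. Reject when the estimate exceeds $n^{-r}/2$ in absolute value.

**Part 2.** Let $S'=\{|x|\ge\Delta_n+1/k\}$. Let $q$ be the measure on $S'$ with density $(k^2+x^2)^{-1}$, and put $p_*=(\delta_0+q)*\varphi$. For real continuous $\psi$ with compact support, let $\|\psi\|_*$ be the supremum norm in the robust problem and the $L^2(p_*)$ norm in the pure problem.

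Suppose that $\|\psi\|_*\le1$ and that $g=\psi*\varphi$ satisfies $|g|\le n^{-1/2}$ on $S'$. We claim that
$$|g(z)|\le Ck(k+|z|)e^{d(z)^2/2}. \tag{6}$$
In the robust problem this follows from $|g(z)|\le e^{(\Im z)^2/2}$. In the pure problem, the Cauchy–Schwarz inequality gives $|g(z)|^2\le e^{|z-x|^2}E\psi(x+Z)^2$ for every real $x$. If $0$ is a nearest point of $kA$ to $z$, take $x=0$. Otherwise average with respect to $q$ over an interval of length $1/k$ in $S'$, lying within $2/k$ of a nearest point. This proves (6).

For real $|\xi|\le1/k$, put $k'=k+2/(\kappa k)$ and
$$G(z)=ck^{-3}\,\frac{g(\xi+k'z)-g(\xi-k'z)}z .$$
We have $d(\xi\pm k'z)^2\le k'^2\operatorname{dist}(z,A)^2+C$, and $\xi\pm k'x\in S'$ for $x\in S$. Use (6) for $|z|\ge1/k$ and the maximum principle for $|z|\le1/k$. Since $k'^2=k^2+O(1)$, this gives $G\in\mathcal H_{k'^2}$ when $c$ is small. By the definition of $\rho$, $|g'(\xi)|\le Ck^2n^{\rho-1/2}$.

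Put $u=k^{-3}n^{-\rho}$. By homogeneity, every $\psi$ satisfies
$$|g(u)-g(0)|\le Ck^{-1}\max\Big(n^{-1/2}\|\psi\|_*,\ \sup_{S'}|g|\Big).$$
The Hahn–Banach and Riesz theorems now give signed measures $\varrho$ and $\nu$ such that
$$g(u)-g(0)=\int\psi\,d\varrho+\int_{S'}g\,d\nu,\qquad\|\nu\|\le C/k .$$
In the robust problem $\|\varrho\|=o(n^{-1/2})$. In the pure problem $\varrho$ has a density with $\int\varrho^2/p_*=o(1/n)$. Since $\psi$ is arbitrary,
$$(\delta_u+q+\nu^-)*\varphi-(\delta_0+q+\nu^+)*\varphi=\varrho .$$

Both convolutions have mass between $1$ and $1+C/k$. After normalization they are laws of the form (1), with $\sigma=1$ and with $\mu=u$ and $\mu=0$ respectively. Use them for the first sample, and let the second sample be standard log-normal. In the robust problem, the alternative law is itself an admissible perturbation of the null law. In the pure problem, their squared Hellinger distance is $o(1/n)$, so the total variation distance between the two sample laws tends to zero. Either way the power is at most $\alpha+o(1)$. ∎

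We now evaluate the exponent. Define
$$\mathcal E(k,\Delta)=\frac2\pi\int_0^{\min(k,\,\pi\Delta/2)}\sqrt{k^2-x^2}\,dx,$$
which is homogeneous of degree two. If $a=\pi\Delta/2<k$ and $b=\sqrt{k^2-a^2}$, then (2) gives
$$H_a(ib)-b^2/2=\mathcal E(k,\Delta)-k^2/2 . \tag{7}$$

**Theorem 5.** *Let $x=\min(1,\pi\kappa/2)$. Then*
$$\rho_{\rm rob}(\kappa)=\mathcal E(1,\kappa)=\frac1\pi\Big(\arcsin x+x\sqrt{1-x^2}\Big),$$
*and*
$$\rho_{\rm rob}(\kappa)\le\rho_{\rm pure}(\kappa)\le\mathcal E\big(\sqrt{1+\kappa^2/8},\,\kappa\big).$$

*Proof.* **Upper bounds.** Write $y=\Im z$, and let $k\ge1$ and $\Delta>0$. Suppose that $g$ is entire, that $|g(z)|\le e^{y^2/2}$, and that $|g|\le e^{-k^2/2}$ on $\mathbb R\setminus(-\Delta,\Delta)$. We show that
$$|g(0)|\le Ck^2e^{\mathcal E(k,\Delta)-k^2/2}. \tag{8}$$
This is trivial for $\Delta\ge2k/\pi$. Otherwise take $a,b$ as in (7), and replace $g$ by its even part. Let $\zeta(z)=e^{-z^2/(2k^2)}$. Moving the line of integration gives
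$$|\mathcal F(\zeta g)(\omega)|\le\sqrt{2\pi}\,k\exp\Big\{-\frac{k^2\omega^2}{2(1+k^2)}\Big\}\le Cke^{-\Omega_k(\omega)} . \tag{9}$$

The function $\Psi=\mathcal F(\zeta g1_{[-\Delta,\Delta]})$ is even, has type at most $\Delta$, and is within $Cke^{-k^2/2}$ of $\mathcal F(\zeta g)$ on $\mathbb R$. Hence $\Psi_1(z)=\Psi(\sqrt{z^2+b^2})$ is entire of type at most $2a/\pi$, and $|\Psi_1|\le Cke^{-b^2/2-\Omega_a}$ on $\mathbb R$. By (C), $\Psi_1e^{-H_a}$ is bounded in the upper half-plane. It is therefore bounded by its boundary supremum, which is at most $Cke^{-b^2/2}$.

Evaluating on the segment $[0,ib]$ and using (7) gives $|\Psi(\omega)|\le Cke^{\mathcal E(k,\Delta)-k^2/2}$ for $|\omega|\le b$. For $|\omega|\ge b$ the same bound holds, since $|\Psi|\le Cke^{-b^2/2}$ there. Fourier inversion, with (9) used for $|\omega|>k$, proves (8).

Suppose now that $|G(z)|\le e^{Ny^2/2}$ and that $|G|\le e^{-N\tau^2/2}$ on $S$. Apply (8) to $G(z/\sqrt{mN})^m$ and let $m\to\infty$. This gives
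$$N^{-1}\log|G(0)|\le\mathcal E(\tau,\kappa)-\tau^2/2 . \tag{10}$$
Taking $\tau=1$ bounds $\rho_{\rm rob}$.

In the pure problem, apply Lemma 5 to $G(z/k)^m$ with $\theta k^2=mN$. Since $d\le k\kappa/2$ on $\mathbb R$, the resulting $\psi$ is bounded by $(1-\theta)^{-1/2}e^{k^2\kappa^2/16}$. Convolve with $\varphi$, let $m\to\infty$, and then let $\theta\to1$. We obtain $|G(z)|\le e^{N(y^2/2+\kappa^2/16)}$. Now (10), applied to $Ge^{-N\kappa^2/16}$ with $\tau^2=1+\kappa^2/8$, bounds $\rho_{\rm pure}$.

**Lower bounds.** By inclusion of the classes $\mathcal H_N$, we have $\rho_{\rm rob}\le\rho_{\rm pure}$, and both are nondecreasing in $\kappa$. It therefore suffices to treat $\rho_{\rm rob}$ for $\kappa\le2/\pi$. For large $k$ put $a=\pi(\kappa k-1)/2$, $b=\sqrt{k^2-a^2}$ and
$$Q(\omega)=e^{-b^2/2}F_a\big(\sqrt{\omega^2-b^2}\big)\Big(\frac{\sin(\omega/8)}{\omega/8}\Big)^8 .$$
By Lemma 1, $Q$ is entire of type at most $\kappa k$, and $0\le Q\le Ce^{-\Omega_k}/(1+\omega^2)$ on $\mathbb R$. Thus $g_0=\mathcal F^{-1}Q$ vanishes outside $(-\kappa k,\kappa k)$, and $|g_0|\le g_0(0)$. Property 3 and (7) give
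$$g_0(0)\ge\frac{Q(0)}{2\kappa k}\ge ck^{-5}e^{\mathcal E(k,\kappa k-1)-k^2/2}.$$
The entire function $g=\mathcal F^{-1}(Q1_{[-k,k]})$ satisfies $|g(z)|\le Ce^{y^2/2}$, and $|g-g_0|\le Ce^{-k^2/2}$ on $\mathbb R$. Hence $g(kz)/C\in\mathcal H_{k^2}$. Letting $k\to\infty$ gives $\rho_{\rm rob}\ge\mathcal E(1,\kappa)$. ∎

**Remark 2.** At $\kappa=0.58$ the upper bound for $\rho_{\rm pure}$ is $0.4993\ldots<1/2$. The threshold $\kappa_*=\inf\{\kappa:\rho_{\rm pure}(\kappa)=1/2\}$ therefore lies between $0.58$ and $2/\pi=0.6366\ldots$. Giving up robustness can lower the required gap by less than 9%.

**Remark 3.** For $\kappa<1$ a bounded score must depend on $n$. Suppose that a fixed bounded $\psi$ satisfies $\sup_{|x|\ge\Delta_n}|\psi*\varphi|=O(n^{-1/2})$. Then $g=\psi*\varphi$ is $O(e^{-x^2/(2\kappa^2)})$. Hardy's (1933) theorem states that $f=O(e^{-ax^2/2})$ and $\mathcal Ff=O(e^{-b\omega^2/2})$, with $ab>1$, force $f=0$. By (9), it applies to $\zeta g$ for a large fixed $k$. Hence $\psi=0$ almost everywhere.

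## 6 Conclusion

Under model (1) and the assumptions of Section 1, the robust comparison of two log-normal means has a sharp threshold at a gap of $\frac2\pi\sqrt{\log(n\varepsilon_n^2)}$ standard deviations. At or below it, no robust test can guarantee local power above its level. At $t$ standard deviations above it, the best guaranteed power is that of normal samples truncated at $t$, and Wald-type tests with bounded corrected scores approach this power. For a fixed outlier proportion and gaps $\kappa\sqrt{\log n}$, the exponent of the robust separation rate has the closed form of Theorem 5.

All the results are asymptotic, and we have not studied small-sample behavior. For tests without the robustness requirement, Theorem 4 characterizes the exponent exactly, but we have only bounded its value and have not decided whether $\kappa_*<2/\pi$.
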